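\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{op}{Open Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Minimal codewords and trellis complexity]{The maximum number of minimal codewords in long binary codes of bounded trellis complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cycle codes with the largest exponent for the number of minimal codewords can be taken to have trellises with four states. We determine, asymptotically in $s$, how far one can improve on them with $2^s$ states. For every fixed rate $1/2<R<1$, a random banded construction gives long binary linear codes with exponent
$$H(R)-1+R-(1+o(1))\frac{\pi^2R(1-R)}{2s^2\ln 2}\qquad(s\to\infty),$$
and we prove a matching upper bound. If the rate is not prescribed, the optimal growth factor per coordinate is $3/2-(\pi^2/6+o(1))/s^2$, against $3^{1/3}$ for graphs. For binary codes of branch-width at most $w$ and fixed rate $1/2<R<1$, the loss in the exponent is of order exactly $1/w^2$.
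\end{abstract}

\maketitle

\section{Introduction}

All codes in this paper are binary and linear. A nonzero codeword is \emph{minimal} if its support contains the support of no other nonzero codeword. Let $M(C)$ be the number of minimal codewords of $C$, let $M(n,k)$ be its maximum over $[n,k]$ codes, and put
$$\mu(R)=\limsup_{n\to\infty}\frac1n\log_2M(n,\lceil Rn\rceil).$$

Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AADST} determined the analogous function $\mu_g(R)$ for cycle codes of graphs. Their extremal graphs are cycles with multiple edges, one of which may be subdivided. For $R\le1/2$ these graphs attain the trivial upper bound $R$. For $1/2<R<1$ they fall short of the random coding exponent $H(R)-1+R$, where $H$ is the binary entropy function.

These codes are chains with very little memory: listing the edges around the cycle gives a trellis with at most four states. A typical random code needs exponentially many states. How far can the chain construction be improved if it is allowed more memory?

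Define $\mu_s(R)$ like $\mu(R)$, using only codes that have, in some coordinate order, a trellis with at most $2^s$ states at each time. By \cite{AADST}, $\mu_2(R)=R$ for $R\le1/2$, so extra memory gains nothing at those rates. For fixed $1/2<R<1$ we prove that
\begin{equation}\label{main}
\mu_s(R)=H(R)-1+R-(1+o(1))\frac{\pi^2R(1-R)}{2s^2\ln2}\qquad(s\to\infty).
\end{equation}
So at every such rate a bounded number of states is enough to beat all graphs exponentially, but no bounded number is enough to match random coding. If the trellis is replaced by a tree, that is, if we bound the branch-width by $w$, then the loss is still of order $1/w^2$.

The constant in \eqref{main} has a simple meaning. The minimal codewords that matter are almost bases of the parity check matroid. This confines their running weight to a strip of width $s$, and the last term of \eqref{main} is the cost of keeping a random walk in such a strip. The difficulty is that parity checks can steer the weight. In a cycle with doubled edges they do so at no cost, and \eqref{main} is false at $R=1/2$. Our upper bound shows that steering does not pay at any fixed higher rate.

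\section{Known bounds on $M(C)$ and $\mu(R)$}

Ashikhmin and Barg \cite{AB} showed by random coding that $\mu(R)\ge H(R)-1+R$ for $R>1/2$. The upper bound recorded in \cite{AADST} is $\min(R,H(R))$, whose second term comes from the matroid bound of \cite{DSL}. The bound of Agrell \cite{A} gains a polynomial factor over $2^k$, and dela Cruz and Kurz \cite{DK} study fixed redundancy. A graph with $n$ edges has $O(3^{n/3})$ cycles, and this is sharp when multiple edges are allowed \cite{AT}; see \cite{DMNNP} for bounds in terms of degrees.

We know of no earlier bounds on $\mu_s(R)$ that depend on $s$. One can chain random codes of length $O(s)$ in the manner of \cite{AADST}, but the estimate of \cite{AB} then only gives a loss $O((\log s)/s)$. The elementary Lemma \ref{basic} below holds for all codes, so $H(R)-1+R$ is also the value of $\mu(R)$ for $R>1/2$. This is only our starting point. The subject of the paper is the last term of \eqref{main}.

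\medskip

We write $[t]=\{1,\dots,t\}$ and identify sets with their indicator vectors. Let $A$ be a parity check matrix with $n$ columns and rank $r=n-k$. The \emph{sum} and the \emph{rank} $r(X)$ of $X\subseteq[n]$ are those of the corresponding columns, and likewise for independent sets, spanning sets and bases. Put
$$\lambda(X)=r(X)+r([n]\setminus X)-r.$$
This is the dimension of the intersection of the spans of $X$ and its complement. It is invariant under complementation and, by submodularity, subadditive under unions and intersections. Every basis $I$ satisfies
\begin{equation}\label{strip}
r(X)-\lambda(X)\le|I\cap X|\le r(X).
\end{equation}
The minimal trellis has $2^{\lambda([t])}$ states at time $t$; see \cite{K,Mu}. The \emph{state complexity} of the code is the minimum of $\max_t\lambda([t])$ over all coordinate orders.

A \emph{$p$-random} set contains each element independently with probability $p$. For $0<p<1/2$ we put
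$$\rho=\frac p{1-p}<1,\qquad \kappa(p)=\frac{\pi^2p(1-p)}2.$$
Besides textbook inequalities and the central limit theorem, we use three facts from probability.

\begin{itemize}
\item[(P1)] (Mogul'ski\u{\i} \cite{Mo}.) Let $S\subseteq[n]$ be $p$-random. If $h\to\infty$ and $n/h^2\to\infty$, then
$$\ln\Pr\bigl(\,\bigl||S\cap[t]|-pt\bigr|\le h\text{ for all }t\le n\bigr)\sim-\frac{\kappa(p)n}{4h^2}.$$
\item[(P2)] Standard Brownian motion satisfies $\Pr(\sup_{[0,\tau]}|W|\le h)\le\frac4\pi e^{-\pi^2\tau/(8h^2)}$. This is the first term of the classical alternating series.
\item[(P3)] (Anderson \cite{An}.) Translating a convex set that is symmetric about the origin does not increase its measure under a centered Gaussian law.
\end{itemize}

\section{Codes with a banded parity check matrix}

Our codes consist of a random band matrix and one further column, which plays the part of the edge that closes a path into a cycle. Band matrices are the parity check matrices of time-varying convolutional codes. That their rank behaves like a queue is familiar from streaming codes \cite{Ma} and from retrieval data structures \cite{DW}.

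\begin{thm}\label{lower}
Fix $1/2<R<1$ and put $p=1-R$. As $s\to\infty$,
$$\mu_s(R)\ge H(R)-1+R-(1+o(1))\frac{\kappa(p)}{s^2\ln2}.$$
\end{thm}

\begin{proof}
Let $s$ be large, let $n$ be large in terms of $s$, and put
$$b=\lceil3\log_2s\rceil,\qquad h=s/2-b-1,\qquad\delta=2^{2-b}.$$
Index the rows of $A$ by the integers in $[-h-b,\,pn+h+b]$. The entry in row $i$ and column $t\in[n]$ is a uniform random bit if $|i-pt|\le h+b$, and is zero otherwise. The bits are independent. At most $s-1$ rows can be nonzero both in $[t]$ and outside $[t]$, so $\lambda([t])\le s-1$.

Call $I\subseteq[n]$ \emph{tame} if $\bigl||I\cap[t]|-pt\bigr|\le h$ for all $t$. A $p$-random set equals a given tame set with probability at most $2^{-nH(p)}\rho^{-h}$. By (P1), the number of tame sets is at least
\begin{equation}\label{tame}
2^{nH(p)}\exp\bigl(-(1+o(1))\kappa(p)n/s^2\bigr).
\end{equation}

Next we show that a tame set $I$ is usually almost independent. Number its columns $1,\dots,|I|$ in order. By tameness, column $j$ has random entries in all the rows $j-b,\dots,j+b$. So the columns numbered by a set $J$ sum to zero with probability at most $2^{-|J^+|}$, where $J^+=J+\{-b,\dots,b\}$. If $J^+$ consists of $m$ maximal intervals, then $J$ avoids the first $b$ and the last $b$ points of each. Hence at most $2^{|J^+|-2bm}$ sets $J$ give the same $J^+$. The expected number of subsets of $I$ with sum zero is therefore at most
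$$\sum_{m\ge0}\binom{n+2b+1}{2m}2^{-2bm}\le(1+2^{-b})^{n+2b+1}.$$
That number of subsets equals $2^{|I|-r(I)}$, so Jensen's inequality gives $\E(|I|-r(I))\le\delta n/2$. By Markov's inequality we can fix $A$ so that at least half of the tame sets satisfy $|I|-r(I)\le\delta n$.

Each of these sets becomes independent after deleting at most $\delta n$ elements. An independent set arises in this way at most $2^{nH(\delta)}$ times, and $H(\delta)=o(s^{-2})$. So the number of independent sets also has a lower bound of the form \eqref{tame}.

There are at most $pn+s$ rows. Hence a fraction at least $2^{-pn-s}$ of the independent sets have the same sum $u$. Append $u$ to $A$ as column $n+1$. The resulting code has state complexity at most $s$. Whenever $I\subseteq[n]$ is independent with sum $u$, the set $I\cup\{n+1\}$ is a minimal codeword.

The redundancy of this code lies between $pn-h-\delta n$ and $pn+s$. A direct sum with $O(\delta n)$ codes of length one turns it into an $[n',\lceil Rn'\rceil]$ code, without raising the state complexity or losing minimal codewords. This changes the exponent by $O(\delta)=o(s^{-2})$. Since $H(p)-p=H(R)-1+R$, the theorem follows.
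\end{proof}

One finite pair $(A,u)$ yields a whole family. Placing copies of $A$ along the diagonal and stacking copies of $u$ multiplies the counts and keeps the state complexity at most $s$. When $A$ is a single row of ones, this is the closed multipath of \cite{AADST}.

\section{Codes of bounded state complexity}

We now show that the construction is asymptotically best possible.

\begin{thm}\label{upper}
For $0<p<1/2$ and $\eta>0$ there are $s_0$ and $c_0$ such that, for $s\ge s_0$, every $[n,k]$ code $C$ of state complexity at most $s$ satisfies
$$M(C)\le\frac{c_0n}{(1-p)^k(2p)^{n-k}}\exp\Bigl(-(1-\eta)\frac{\kappa(p)n}{s^2}\Bigr).$$
\end{thm}

We shall deduce this from Theorem \ref{windows}. Let $\mathcal I(A,u)$ be the family of independent sets with sum $u$, and put
$$\Phi(A)=(1-p)^{n-r}(2p)^r\max_u|\mathcal I(A,u)|.$$
Deleting an element from a minimal codeword leaves an independent set whose sum is the deleted column. Hence
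\begin{equation}\label{MPhi}
M(C)\le\frac{n\,\Phi(A)}{(1-p)^k(2p)^{n-k}}.
\end{equation}

The first lemma rests on the standard description of a $p$-random set as a uniform subset of a $2p$-random set.

\begin{lem}\label{basic}
Let $0<p<1/2$.
\begin{itemize}
\item[(a)] $\Phi(A)$ is at most the probability that a $2p$-random set is spanning. In particular $\Phi(A)\le1$.
\item[(b)] For every $u$ we have $\sum_{I\in\mathcal I(A,u)}(1-p)^k(2p)^{|I|}\le1$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume that $u$ is in the column space.

(a) Let $T$ be $2p$-random and let $S$ be a uniform subset of $T$. Given a spanning $T$, the set $S$ has sum $u$ with probability $2^{-r}$. Extend each $I\in\mathcal I(A,u)$ to a basis $\hat I$. The events $\{S=I,\ \hat I\subseteq T\}$ are disjoint and each has probability $p^r(1-p)^{n-r}$. On each of them $T$ is spanning and $S$ has sum $u$. This proves (a).

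(b) Start with $T=[n]$ and examine $t=1,\dots,n$ in turn. If $T\setminus\{t\}$ is not spanning, call $t$ \emph{forced} and keep it. Otherwise delete $t$ with probability $1-2p$. Finally choose $S$ uniformly among the $2^{|T|-r}$ subsets of $T$ with sum $u$.

Fix $I\in\mathcal I(A,u)$ and assign a factor to each step. A forced step has factor $1$. An unforced $t\in I$ has factor $1/(2p)$ if kept and $0$ if deleted. An unforced $t\notin I$ has factor $1/(2-2p)$ if kept and $2/(2-2p)$ if deleted. Each factor has conditional mean $1$ given the earlier steps, so the product has mean $1$.

Suppose that $I$ lies in the final $T$, and extend $I$ to a basis inside $T$. This basis contains every forced element. So at least $k$ elements outside $I$ are unforced. Therefore
$$1\le\frac{\E\bigl(\one_{I\subseteq T}\,2^{n-|T|}\bigr)}{(2-2p)^k(2p)^{|I|}}=\frac{\Pr(S=I)}{(1-p)^k(2p)^{|I|}}.$$
Since $\sum_I\Pr(S=I)\le1$, this proves (b).
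\end{proof}

Write $A_B$ for the submatrix formed by the columns in $B$. Let $X_D(B)$ be the union of the supports of the words of weight at most $D$ in the row space of $A_B$.

\begin{lem}\label{block}
Let $0<\varepsilon<\min(p,1/2-p)$ and let $D$ be a positive integer. There is $c=c(p,\varepsilon,D)>0$ such that $\Phi(A_B)\ge e^{-c|B|}$ implies
$$\bigl|r(B)-p|B|\bigr|\le\varepsilon|B|\qquad\text{and}\qquad|X_D(B)|\le\varepsilon|B|.$$
\end{lem}

\begin{proof}
Suppose that the first inequality fails. Take $p'=p+\varepsilon$ if $r(B)>p|B|$, and $p'=p-\varepsilon$ otherwise. Lemma \ref{basic}(a), applied with $p'$, gives
$$\Phi(A_B)\le\Bigl(\frac{1-p}{1-p'}\Bigr)^{|B|-r(B)}\Bigl(\frac p{p'}\Bigr)^{r(B)}
\le\Bigl[\Bigl(\frac{1-p}{1-p'}\Bigr)^{1-p'}\Bigl(\frac p{p'}\Bigr)^{p'}\Bigr]^{|B|}.$$
The number in square brackets is less than $1$.

Suppose that the second inequality fails. Let $f(x)$ be the expected rank of an $x$-random subset $T$ of $B$. Then $f'(x)$ is the sum over $t\in B$ of the probability that column $t$ is not spanned by $T\setminus\{t\}$. For $t\in X_D(B)$ this probability is at least $(1-x)^{D-1}$. Integrating from $2p$ to $1$, we get $r(B)-f(2p)\ge d|B|$ with $d=\varepsilon(1-2p)^D/D$. By the bounded differences inequality, a $2p$-random subset spans $B$ with probability at most $e^{-2d^2|B|}$. Now apply Lemma \ref{basic}(a).
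\end{proof}

\begin{lem}\label{product}
If $B_1,\dots,B_m\subseteq[n]$ are disjoint, then $\Phi(A)\le\prod_{i=1}^m\rho^{-\lambda(B_i)}\Phi(A_{B_i})$.
\end{lem}

\begin{proof}
Let $B_0$ be the set of remaining columns and put $e=\sum_{i=0}^mr(B_i)-r$. For $i\ge1$, adding $B_i$ to $B_0\cup\dots\cup B_{i-1}$ raises the rank by at least $r(B_i)-\lambda(B_i)$. So $e\le\sum_{i\ge1}\lambda(B_i)$. A vector $u$ has at most $2^e$ representations $u_0+\dots+u_m$ with $u_i$ in the span of $B_i$. Hence
$$\Phi(A)\le2^e\Bigl(\frac{1-p}{2p}\Bigr)^e\prod_{i=0}^m\Phi(A_{B_i})=\rho^{-e}\prod_{i=0}^m\Phi(A_{B_i}).$$
Finally, $\Phi(A_{B_0})\le1$.
\end{proof}

A \emph{window} is a set of columns partitioned into \emph{blocks} $B_1,\dots,B_g$. The \emph{profile} of $\xi\in\mathbb R^n$ in this window is the vector whose $i$th entry, for $1\le i\le g$, is the sum of $\xi$ over $B_1\cup\dots\cup B_i$. Profiles are compared in the maximum norm. The next theorem says that a constraint on profiles costs the codewords about as much as it costs a random set.

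\begin{thm}\label{windows}
Fix $0<p<1/2$, $0<\alpha<1$, $\beta,\gamma>0$ and a positive integer $g$. The following holds for all $s$ that are large in terms of these constants. Let $A$ have $v$ disjoint windows of $g$ blocks each, where every block satisfies
$$\beta s^2\le|B|\le2\beta s^2\qquad\text{and}\qquad\lambda(B)\le3s.$$
Suppose that, in each window, the profile of a $p$-random set is within $\gamma s$ of the profile of some basis with probability at most $\alpha$. Then $\Phi(A)\le5(32\alpha)^v$.
\end{thm}

\begin{proof}
Choose $0<\theta<1$ with $\alpha^{-\theta}\le2$, choose $K_0$ with $(2p)^{K_0}\le\alpha$, and put $K=\lceil2K_0/\theta\rceil$. Next choose $\varepsilon>0$ so small that $6\varepsilon<p$, $2p+7\varepsilon<1$,
\begin{equation}\label{eps}
\Bigl(\frac{p-6\varepsilon}{1-p+2\varepsilon}\Bigr)^K\ge\frac78\rho^K,
\qquad\frac{36\varepsilon g\beta\rho}{(1-\rho)\gamma^2}\le\min\Bigl(\alpha,\frac{\rho^K}4\Bigr).
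\end{equation}
Then choose $D$ so large that $\zeta=\sum_{i\ge1}(1-\varepsilon\rho)^{\max(i,D/2)}$ satisfies
\begin{equation}\label{zeta}
2^K\bigl((1+\zeta)^g-1\bigr)\le\rho^K/2.
\end{equation}
Take $c$ from Lemma \ref{block}. None of these constants depends on $s$ or $A$.

\medskip\noindent\emph{Step 1: reduction to regular windows.}
Call a window \emph{poor} if it has a block with $\Phi(A_B)<e^{-c|B|}$. If at least $\theta v/2$ windows are poor, then Lemmas \ref{basic} and \ref{product} give
$$\Phi(A)\le\rho^{-3sgv}e^{-c\beta s^2\theta v/2}\le\alpha^v$$
for large $s$. So assume that fewer windows are poor.

Fix $u$ attaining the maximum in $\Phi(A)$. Extend each $I\in\mathcal I(A,u)$ to a basis $\hat I$, and put $I'=\hat I\setminus I$. By Lemma \ref{basic}(b), the sets with $|I'|\ge K_0v$ contribute at most $(2p)^{K_0v}\le\alpha^v$ to $\Phi(A)$.

For each of the other sets $I$, call a window \emph{regular} if it is not poor and contains at most $K$ elements of $I'$. At least $(1-\theta)v$ windows are regular. Divide these sets $I$ into at most $2^v$ classes according to which windows are regular. It suffices to prove, for each class $\mathcal J$, that
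\begin{equation}\label{goal}
|\mathcal J|(1-p)^{n-r}(2p)^r\le4(16\alpha)^v.
\end{equation}
Fix $\mathcal J$, and with it the regular windows. Their blocks are also called regular.

\medskip\noindent\emph{Step 2: a random affine subspace.}
Make the following random choices, using independent randomness for each.
\begin{itemize}
\item The set $S\subseteq[n]$ is $p$-random.
\item The set $F$ contains all columns outside the regular windows, and contains $X_D(B)$ for every regular block $B$. It contains each other column with probability $\varepsilon$.
\item The set $U\subseteq F$ contains $S\cap F$, and contains each element of $F\setminus S$ with probability $\rho$.
\item In each regular block $B$, choose a uniform injection from $(B\setminus F)\cap S$ to $(B\setminus F)\setminus S$, if one exists. An element and its image form an unordered \emph{pair}. If no injection exists, then $B$ has no pairs.
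\end{itemize}
The \emph{moves} are the pairs and the one-element subsets of $U$. Let $T$ be their union. Let $V$ be the record consisting of $F$, $U$, the pairs, and $S\setminus T$.

The sets $S$ compatible with $V$ form a coset of the binary span of the moves. Adding a move to $S$ does not change the probability of $(S,V)$. For a one-element move this is because $p=(1-p)\rho$. For a pair it is because the sizes of the domain and the target of the injection are unchanged. So, given $V$, the set $S$ is uniform on this coset.

Let $Y$ be the space of words in the row space of $A$ that are orthogonal to all moves. The sums of the moves span a space of size $2^r/|Y|$. Hence
\begin{equation}\label{syndrome}
\Pr(S\text{ has sum }u\mid V)\le2^{-r}|Y|.
\end{equation}

The record $V$ almost determines the profiles of $S$. Indeed, define
$$\xi_t=\one_{t\in S}\quad(t\notin F),\qquad\xi_t=\frac{\one_{t\in U}-\rho}{1-\rho}\quad(t\in F).$$
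The profiles of $\xi$ are functions of $V$. Given $S$, the differences $\xi_t-\one_{t\in S}$ are independent, with mean zero and variance at most $\Pr(t\in F)\rho/(1-\rho)$. By Lemma \ref{block}, the expected number of elements of $F$ in a regular window is at most $4\varepsilon g\beta s^2$. Kolmogorov's inequality and \eqref{eps} show that in each regular window
\begin{equation}\label{noise}
\Pr(\text{the profiles of $\xi$ and $S$ differ by more than }\gamma s/3\mid S)\le\min(\alpha,\rho^K/4).
\end{equation}

Let $\mathcal A$ be the event that $|Y|\le2^{v+1}$ and that, in each regular window, the profile of $\xi$ is within $2\gamma s/3$ of the profile of some basis. This event depends only on $V$. The conditions on profiles in different windows are independent. By \eqref{noise} and the hypothesis, each has probability at most $2\alpha$. So $\Pr(\mathcal A)\le2^v\alpha^{(1-\theta)v}\le(4\alpha)^v$, and \eqref{syndrome} gives
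\begin{equation}\label{above}
\Pr(\mathcal A\text{ and $S$ has sum }u)\le2^{v+1-r}(4\alpha)^v.
\end{equation}

In the next two steps we fix $I\in\mathcal J$ and condition on $S=I$. The choices made in different blocks remain independent.

\medskip\noindent\emph{Step 3: covering a basis.}
For a regular window $Q$, let $\mathcal G_Q$ be the event that every block of $Q$ has an injection, that $I'\cap Q\subseteq T$, and that the profiles of $\xi$ and $I$ in $Q$ differ by at most $\gamma s/3$. We claim that
\begin{equation}\label{GQ}
\Pr(\mathcal G_Q)\ge\tfrac12\rho^{|I'\cap Q|}\ge\tfrac12\rho^K.
\end{equation}
By \eqref{strip} and Lemma \ref{block}, each block $B$ of $Q$ satisfies
$$\bigl||I\cap B|-p|B|\bigr|\le\varepsilon|B|+3s+K\le2\varepsilon|B|$$
for large $s$. With probability at least $7/8$, again for large $s$, all these blocks have $|F\cap B|\le3\varepsilon|B|$. Fix such an $F$. The sizes $x$ and $z$ of the domain and the target in $B$ then satisfy
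$$(p-5\varepsilon)|B|\le x\le(p+2\varepsilon)|B|<(1-p-5\varepsilon)|B|\le z\le(1-p+2\varepsilon)|B|.$$
So the injections exist. Examine the elements of $I'\cap Q$ one by one. Given that the earlier ones are in $T$, the next is in $T$ with probability $\rho$ or $(x-j)/(z-j)$ for some $0\le j<K$. Both values are at least $(p-6\varepsilon)/(1-p+2\varepsilon)$. By \eqref{eps} and \eqref{noise},
$$\Pr(\mathcal G_Q)\ge(7/8)^2\rho^{|I'\cap Q|}-\rho^K/4,$$
which proves \eqref{GQ}.

Let $\mathcal G_0$ be the event that $U$ contains all elements of $I'$ outside the regular windows. Let $\mathcal G$ be the intersection of $\mathcal G_0$ and all the $\mathcal G_Q$. These events are independent, so
\begin{equation}\label{G}
\Pr(\mathcal G)\ge2^{-v}\rho^{|I'|}.
\end{equation}
For large $s$ we have $K\le\gamma s/3$. Thus $\mathcal G$ implies the conditions on profiles in $\mathcal A$, with the basis $\hat I$.

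\medskip\noindent\emph{Step 4: the sums of the moves almost span.}
We show that
\begin{equation}\label{Y}
\E(|Y|\mid\mathcal G)\le2^v.
\end{equation}
Let $y$ be a word of the row space, viewed as a set. Let $B$ be a regular block in which $J=y\cap B\cap I$ is nonempty, and put $Z=(y\cap B)\setminus I$.

Suppose that $B$ has an injection and that $y$ is orthogonal to all moves in $B$. Then $J\cap F=\emptyset$, $Z\cap U=\emptyset$, and $J$ is exactly the preimage of $Z$ under the injection. Since $X_D(B)\subseteq F$, the first condition forces $|J|+|Z|>D$. The last forces $|Z|\ge|J|$. So this event is impossible unless $|Z|\ge\max(|J|,D/2)$.

Given $F$, the condition $Z\cap U=\emptyset$ has probability $(1-\rho)^{|Z\cap F|}$, and it is independent of the injection. By symmetry, the preimage of $Z$ is a given $|J|$-subset of the domain with probability at most $\binom{x}{|J|}^{-1}$, where $x=|(B\cap I)\setminus F|$. Moreover, $F\cap I$ and $F\setminus I$ are independent, and $\E(1-\rho)^{|Z\cap F|}\le(1-\varepsilon\rho)^{|Z|}$. So the event has probability at most
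$$\psi_B(J)=(1-\varepsilon\rho)^{\max(|J|,D/2)}\;\E\Bigl[\one_{J\cap F=\emptyset}\binom{x}{|J|}^{-1}\Bigr],$$
where the expression in brackets is zero if $J$ meets $F$. This bound depends on $y$ only through $J$. The expectations sum to at most $1$ over the sets $J\subseteq B\cap I$ of any given size. Hence $\sum_{J\ne\emptyset}\psi_B(J)\le\zeta$.

Now let $Q$ be a regular window. Consider the probability that $\mathcal G_Q$ holds and $y$ is orthogonal to all moves in $Q$. We bound it in terms of $y\cap\hat I\cap Q$ alone.
\begin{itemize}
\item If $y$ misses $\hat I\cap Q$, it is at most $\Pr(\mathcal G_Q)$.
\item If $y$ misses $I\cap Q$ but contains some $t\in I'\cap Q$, it is zero. For on $\mathcal G_Q$ the element $t$ lies in a move, and the other element of that move, if any, is in $I\cap Q$.
\item If $y$ meets $I\cap Q$, it is at most $\prod_B\psi_B(y\cap B\cap I)$, taken over the blocks of $Q$ in which $y$ meets $I$.
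\end{itemize}
By \eqref{zeta} and \eqref{GQ}, the sum of these bounds over all subsets of $\hat I\cap Q$ is at most
$$\Pr(\mathcal G_Q)+2^K\bigl((1+\zeta)^g-1\bigr)\le2\Pr(\mathcal G_Q).$$
On $\mathcal G_0$, every $y\in Y$ misses the part of $\hat I$ outside the regular windows. Since $\hat I$ is a basis, a word $y$ of the row space is determined by $y\cap\hat I$. Summing over $y$ and using independence, we obtain
$$\E(|Y|\one_{\mathcal G})\le\Pr(\mathcal G_0)\prod_Q2\Pr(\mathcal G_Q)\le2^v\Pr(\mathcal G).$$
This is \eqref{Y}.

\medskip\noindent\emph{Step 5: conclusion.}
By \eqref{Y} and Markov's inequality, $\mathcal A$ has probability at least $1/2$ given $S=I$ and $\mathcal G$. Together with \eqref{G}, this shows that for each $I\in\mathcal J$,
$$\Pr(\mathcal A\text{ and }S=I)\ge p^{|I|}(1-p)^{n-|I|}\rho^{r-|I|}2^{-v-1}=p^r(1-p)^{n-r}2^{-v-1}.$$
Summing over $\mathcal J$ and comparing with \eqref{above} gives \eqref{goal}.
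\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\sigma^2=p(1-p)$ and $\kappa=\kappa(p)$. Choose $0<\gamma<1$ with $(1-\gamma)^2(1+4\gamma)^{-2}\ge1-\eta$. By (P2), we can choose $\tau$ so large that
$$\lceil1/\gamma\rceil\Pr\Bigl(\sup_{[0,\tau]}|\sigma W|\le\tfrac12+2\gamma\Bigr)<\alpha,
\qquad\text{where }\alpha=\frac1{32}\exp\Bigl(-\frac{(1-\gamma)\kappa\tau}{(1+4\gamma)^2}\Bigr).$$
Let $g$ be a large power of $2$. By continuity of $W$, the strict inequality persists when the supremum is taken only over the times $i\tau/g$, $1\le i\le g$. Put $\beta=\tau/g$.

Order the columns so that $\lambda([t])\le s$ for all $t$. Cut them into intervals of length $\lceil\beta s^2\rceil$, and group these into windows of $g$ consecutive blocks, ignoring a remainder. Every block has $\lambda(B)\le2s$. For large $s$ there are $v\ge(1-\gamma)n/(\tau s^2)-1$ windows.

Consider a window with cut points $t_0<\dots<t_g$. The profile of a basis $I$ has entries $|I\cap[t_i]|-|I\cap[t_0]|$. By \eqref{strip}, each $|I\cap[t_i]|$ lies in a fixed interval of length $s$. In particular, $|I\cap[t_0]|$ is within $\gamma s$ of one of $\lceil1/\gamma\rceil$ fixed numbers. So the points within $\gamma s$ of the profile of some basis are covered by $\lceil1/\gamma\rceil$ cubes of half-side $(\frac12+2\gamma)s$.

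The profile of a $p$-random set, centered and divided by $s$, converges in law to $(\sigma W_{i\tau/g})_{i\le g}$ as $s\to\infty$. The limit has a continuous distribution function, so the convergence is uniform over axis-parallel cubes. By (P3), our cubes have total probability at most $\alpha$ for large $s$, wherever their centers lie. Theorem \ref{windows} now gives
$$\Phi(A)\le5(32\alpha)^v\le\frac5{32\alpha}\exp\bigl(-(1-\eta)\kappa n/s^2\bigr),$$
and \eqref{MPhi} finishes the proof.
\end{proof}

\section{Applications to $\mu_s(R)$}

\begin{thm}\label{exponent}
For every fixed $1/2<R<1$,
$$\lim_{s\to\infty}s^2\bigl(H(R)-1+R-\mu_s(R)\bigr)=\frac{\pi^2R(1-R)}{2\ln2}.$$
\end{thm}

\begin{proof}
If $p=1-R$ and $k=\lceil Rn\rceil$, then $(1-p)^{-k}(2p)^{k-n}=2^{n(H(R)-1+R)+O(1)}$. So Theorem \ref{upper} matches Theorem \ref{lower}.
\end{proof}

By \cite[Theorem 5]{AADST}, the function $\mu_g$ on $[1/2,1)$ is a piecewise linear interpolation of the concave function $-(1-R)\log_2(1-R)$. Hence
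$$H(R)-1+R-\mu_g(R)\ge-R\log_2R-(1-R)>0\qquad(1/2<R<1).$$
Thus at each of these rates $\mu_s(R)>\mu_g(R)$ once $s$ is large.

\begin{cor}
Let $M_s(n)$ be the maximum of $M(C)$ over all codes of length $n$ and state complexity at most $s$. Then, as $s\to\infty$,
$$\limsup_{n\to\infty}M_s(n)^{1/n}=\frac32-\frac{\pi^2+o(1)}{6s^2}.$$
\end{cor}

\begin{proof}
For $p=1/3$ we have $\kappa(p)=\pi^2/9$, and $(1-p)^k(2p)^{n-k}=(2/3)^n$ for every $k$. Apply Theorem \ref{upper} with $p=1/3$ and Theorem \ref{lower} with $R=2/3$.
\end{proof}

\section{Codes of bounded branch-width}

A code has \emph{branch-width} at most $w$ if its coordinates are the leaves of a tree of maximum degree at most $3$ in which every edge splits off a set $X$ of leaves with $\lambda(X)\le w$. (Matroid theorists often add $1$ to this number.) Let $\nu_w(R)$ be defined like $\mu(R)$, using only such codes. The extra freedom of a tree does not change the order of the loss.

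\begin{thm}\label{tree}
For every $1/2<R<1$ there are $c_1,c_2>0$ such that, for all $w\ge1$,
$$\frac{c_1}{w^2}\le H(R)-1+R-\nu_w(R)\le\frac{c_2}{w^2}.$$
\end{thm}

\begin{proof}
Since $\nu_w(R)$ is nonnegative and nondecreasing in $w$, we may assume that $w$ is large. Attaching the coordinates in order along a path shows that $\nu_w(R)\ge\mu_w(R)$. So the second inequality follows from Theorem \ref{lower}.

For the first, put $p=1-R$ and $L=\beta w^2$, where $\beta$ is a large integer depending on $p$. Root the tree so that every node has at most two children. As long as at least $L$ coordinates remain, take a lowest node with at least $L$ remaining coordinates below it, and remove these coordinates as one block. Each block has size between $L$ and $2L$. So there are $m\ge(n-L)/(2L)$ blocks.

A block consists of the coordinates below its own node, minus those below the highest chosen nodes under it. If there are $d$ such nodes, then $\lambda(B)\le(d+1)w$. The numbers $d$ add up to at most $m$, so at least $2m/3$ blocks have $\lambda(B)\le3w$. Take each of these as a window with $g=1$.

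By \eqref{strip}, the numbers within $w$ of the profile of some basis lie in an interval of length $5w$. The profile of a $p$-random set falls in this interval with probability $O(w/\sqrt L)$, which is at most $1/64$ if $\beta$ is large. Theorem \ref{windows}, with $s=w$, $\gamma=1$ and $\alpha=1/64$, gives
$$\Phi(A)\le5\cdot2^{-(n-L)/(3L)}.$$
The first inequality now follows from \eqref{MPhi}.
\end{proof}

\section{Conclusion and Open problems}

Up to rate $1/2$, four states give the largest possible exponent for the number of minimal codewords. At every fixed rate between $1/2$ and $1$, the price of having only $2^s$ states is given asymptotically by \eqref{main}, and random band matrices pay no more than that.

The estimate in the proof of Theorem \ref{tree} is uniform in $n$ and $w$. So an $[n,\lceil Rn\rceil]$ code with $1/2<R<1$ that comes within a polynomial factor of $2^{n(H(R)-1+R)}$ minimal codewords must have branch-width $\Omega(\sqrt{n/\log n})$.

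For trees we have found the order of the loss but not the constant.

\begin{op}
Does $w^2(H(R)-1+R-\nu_w(R))$ converge, and is the limit smaller than the one in Theorem \ref{exponent}?
\end{op}

Our results concern large $s$ and fixed $R$, which leaves two further questions.

\begin{op}
What is the least $s$ such that $\mu_s(R)>\mu_g(R)$ for some $R$?
\end{op}

\begin{op}
How does $\mu_s(R)$ behave when $R-1/2$ is of order $s^{-2}$, where multiple edges and band matrices should compete?
\end{op}

\begin{thebibliography}{99}

\bibitem{A} E. Agrell, On the Voronoi neighbor ratio for binary linear block codes, IEEE Trans. Inform. Theory 44 (1998), 3064--3072.

\bibitem{AADST} A. Alahmadi, R.E.L. Aldred, R. dela Cruz, P. Sol\'e and C. Thomassen, The maximum number of minimal codewords in long codes, Discrete Appl. Math. 161 (2013), 424--429; arXiv:1201.6043.

\bibitem{An} T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955), 170--176.

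\bibitem{AT} A. Arman and S. Tsaturian, The maximum number of cycles in a graph with fixed number of edges, arXiv:1702.02662.

\bibitem{AB} A. Ashikhmin and A. Barg, Minimal vectors in linear codes, IEEE Trans. Inform. Theory 44 (1998), 2010--2017.

\bibitem{DK} R. dela Cruz and S. Kurz, On the maximum number of minimal codewords, arXiv:2010.10762.

\bibitem{DW} M. Dietzfelbinger and S. Walzer, Efficient Gauss elimination for near-quadratic matrices with one short random block per row, with applications, Proc. ESA 2019.

\bibitem{DSL} G. D\'osa, I. Szalkai and C. Laflamme, The maximum and minimum number of circuits and bases of matroids, Pure Math. Appl. 15 (2004), 383--392.

\bibitem{DMNNP} Z. Dvo\v{r}\'ak, N. Morrison, J.A. Noel, S. Norin and L. Postle, Bounding the number of cycles in a graph in terms of its degree sequence, arXiv:1907.12091.

\bibitem{K} N. Kashyap, Matroid pathwidth and code trellis complexity, SIAM J. Discrete Math. 22 (2008), 256--272.

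\bibitem{Ma} E. Martinian, Dynamic information and constraints in source and channel coding, Ph.D. thesis, MIT, 2004.

\bibitem{Mo} A.A. Mogul'ski\u{\i}, Small deviations in a space of trajectories, Theory Probab. Appl. 19 (1974), 726--736.

\bibitem{Mu} D.J. Muder, Minimal trellises for block codes, IEEE Trans. Inform. Theory 34 (1988), 1049--1053.

\end{thebibliography}

\end{document}
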